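# Task Similarity Can Be Statistically Free and Computationally Useless: A Tight Gap for Multi-Task Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a multi-task contextual bandit each arm is a regression task, and a matrix of similarities lets the learner share data between arms. If this matrix is known and has low rank, the regret is about as small as if there were one task. We ask whether the gain survives when the matrix must be learned. Suppose that each of at most $d$ users sees $m$ out of $N$ arms, with arm-specific contexts in $\mathbb R^d$. For bounded rank and $d\ge mN$, we give an exponential-time algorithm with regret $\tilde O(\sqrt{dT})$, the rate for known similarity. We also show that this threshold on $d$ is needed. Our main result assumes the hardness of sparse learning parity with noise. It gives a polynomial range of such parameters in which every polynomial-time learner has regret $\tilde\Omega(\sqrt{mdT})$, even if there are only five distinct tasks. This bound is tight, and is attained by sharing no data at all. Under a second assumption, a polynomial gap remains when all arms are always available.

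## 1 Introduction

In a contextual bandit, a learner repeatedly sees a context for each available arm, plays one arm, and observes the reward of that arm alone. In news recommendation the arms are articles, and a context describes an article together with the current user. The catalogue may be large, and only part of it may be eligible for a given user.

Deshmukh, Dogan and Scott [9] treat each arm as a task and couple the tasks through a similarity matrix $K_Z$. For linear rewards in dimension $d$ and a *known* $K_Z$ of rank $r$, they obtain regret $\tilde O(\sqrt{rdT})$, where $\tilde O$ hides logarithms. In applications $K_Z$ is unknown. They estimate it from the contexts, without a guarantee, and suggest using rewards and representation learning as well. We study whether any such method can recover the gain of known similarity.

> **Problem 1: Contextual bandits with unknown task similarity**
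>
> There are $N$ arms and $S$ users. User $j$ has a menu $A_j\subseteq[N]$ of at most $m$ arms, and a context $x_{a,j}$ for each $a\in A_j$. Menus and contexts are given in advance. For $t=1,\dots,T$:
>
> 1. A user $j_t$ is drawn independently from an unknown distribution $\nu$.
> 2. The learner plays $a_t\in A_{j_t}$.
> 3. It receives a fresh reward $y_t\in[-1,1]$, whose law depends only on $(a_t,j_t)$ and has mean $f(a_t,j_t)$.

The regret is
$$R(T)=\sum_{t=1}^T\Big(\max_{a\in A_{j_t}}f(a,j_t)-f(a_t,j_t)\Big).$$

For rank three and the parameters of Corollary 1, we determine three minimax rates up to logarithms. The last one is conditional on the hardness of sparse learning parity with noise (LPN).

| Similarity | Computation | Minimax regret |
|---|---|---|
| known | polynomial time | $\sqrt{dT}$ |
| unknown | unrestricted | $\sqrt{dT}$ |
| unknown | polynomial time | $\sqrt{mdT}$ |

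The last rate is attained by a learner that shares nothing between arms. In this range, therefore, the whole multi-task gain is statistically available, and an efficient learner can guarantee essentially none of it.

Section 2 reviews related work. Section 3 presents the algorithm, Section 4 states the upper and lower bounds, and Section 5 concludes. The proofs are in the appendices.

## 2 Related Work

Kernel bandits with known task similarity are analyzed in [9, 17], and general kernel bandits in [23]. Existing guarantees for unknown similarity use additional structure. Online clustering [12] assumes separated clusters and well-conditioned contexts, and Sessa et al. [21] adapt to a scalar similarity parameter. In lumpable and low-rank bandits [15, 18, 19], the user-by-arm reward matrix itself has low rank. With arm-specific contexts, that matrix can have full rank even when all tasks coincide. Duong et al. [10] give efficient algorithms for tasks that arrive one after another. Tirinzoni et al. [22] prove instance-dependent statistical lower bounds for representation learning.

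Computational lower bounds are known for reinforcement learning with exponentially many states [13, 16]. In particular, Golowich et al. [13] use LPN to separate exploration from prediction. Our instances are explicit tables of polynomial size, and the hardness appears in the regret rate.

Several ideas are borrowed. Turning a learner into a test for random constraint systems follows Daniely et al. [7]; see also [5]. Absorbing sparse LPN errors into a simple correction is an idea of Jain et al. [14], although our correction is different. The algorithm combines elimination in stages [3] with predictors that may abstain, in the spirit of [20].

## 3 KMTL-Audit

Let $k_{\mathcal X}$ be a kernel on contexts with feature map $\phi$, where $\|\phi(x)\|\le1$. Write $K_Z=ZZ^\top$, with rows $z_a\in\mathbb R^r$ of norm at most one. As in [9], we use the product of $K_Z$ and $k_{\mathcal X}$, and we assume that $f$ lies in its unit ball:
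$$f(a,j)=\langle w,\psi_Z(a,j)\rangle,\qquad \psi_Z(a,j)=z_a\otimes\phi(x_{a,j}),\qquad\|w\|\le1. \tag{1}$$

The learner knows only a family $\mathcal K$ of such matrices that contains $K_Z$. Let $\gamma$ bound $\log\det(I+\tilde K)$, where $\tilde K$ is the product-kernel Gram matrix of any sequence of at most $T$ pairs $(a,j)$ under any member of $\mathcal K$. This is the worst-case value of the quantity $\log g$ in [9]. Put
$$D=\gamma+rmN+S,\qquad L=\log T.$$
We assume $T\ge\max(D,3)$, since otherwise $R(T)\le 2T$ already gives our bound.

### 3.1 Audited Confidence Bound

Let $\mathcal N$ be a maximal $1/T$-separated set of factors $Z$ of members of $\mathcal K$, in the metric $\max_a\|z_a-z_a'\|$. Comparing volumes gives $|\mathcal N|\le(3T)^{rN}$. Each candidate in $\mathcal N$ supplies confidence intervals, which may be invalid. We test them on randomly chosen pairs.

The procedure **Audit** takes sets $B_j\subseteq A_j$, an accuracy $\varepsilon$ and a length $\tau$. It ignores visits by users with $B_j=\emptyset$. Let $\beta=\sqrt{10L}+2$ and $b=\lceil10L/\varepsilon^2\rceil$.

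1. *Fit.* For $\tau$ rounds, play a uniform arm of $B_{j_t}$. For each $Z\in\mathcal N$, put $\psi_t=\psi_Z(a_t,j_t)$ and
$$V=I+\sum_t\psi_t\psi_t^\top,\qquad \hat f_Z=\psi_Z^\top V^{-1}\sum_t\psi_ty_t,\qquad s_Z^2=\psi_Z^\top V^{-1}\psi_Z.$$
A pair $(a,j)$ with $a\in B_j$ is *$Z$-certain* if $\beta s_Z(a,j)\le\varepsilon$.
2. *Test.* For another $\tau$ rounds, split the visits of each user $j$ into blocks of length $b$. For each block, draw one uniform arm of $B_j$ and play it throughout. Candidate $Z$ *passes* if every completed block on a $Z$-certain pair has average reward within $3\varepsilon$ of $\hat f_Z$.
3. *Return* the estimates $\hat f_Z$ on the $Z$-certain pairs, for any one $Z$ that passes. If none passes, return nothing.

A call *serves* user $j$ if at least half of $B_j$ receives estimates, all within $4\varepsilon$ of $f$. Throughout, $C$ denotes an absolute constant.

**Lemma 1.** *Let $1/T\le\varepsilon\le1$ and $\tau\le T$. With probability at least $1-7T^{-3}$, the users not served have $\nu$-mass at most $CL^2D/(\tau\varepsilon^2)$.*

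Each call halves the pending arms of most users, so $O(\log m)$ calls cover their menus.

> **Algorithm 1: KMTL-Audit**
>
> Set $A_j^0=A_j$ and $H=\lfloor\log_2m\rfloor+1$. For $h=0,1,\dots$, until round $T$:
>
> 1. Set $\varepsilon_h=2^{-h}$, $\tau_h=\lceil2^h\sqrt{DT}\rceil$ and $B_j=A_j^h$.
> 2. Repeat $H$ times: call Audit with $(B_j)_j,\varepsilon_h,\tau_h$, record its estimates, and delete the estimated arms from each $B_j$. In ignored rounds, play any arm of $A_{j_t}^h$.
> 3. If $B_j=\emptyset$, let $A_j^{h+1}$ contain the arms of $A_j^h$ whose estimates are within $8\varepsilon_h$ of the largest. Otherwise set $A_j^{h+1}=A_j^h$.

### 3.2 Choice of Candidate Family

Three choices of $\mathcal K$ are natural.

1. *Known similarity.* Take $\mathcal N=\{Z\}$. The algorithm then runs in polynomial time.
2. *Unknown clusters.* Take the indicator matrices of all partitions of the arms into $r$ groups.
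3. *Unknown low rank.* Take all similarity matrices of rank at most $r$.

In the last two cases the algorithm enumerates exponentially many candidates.

## 4 Theoretical Analysis

Let $\mathcal L(N,m,S,d,r)$ be the class of instances with at most $S$ users that satisfy (1) with the linear kernel on $\mathbb R^d$. In this class,
$$f(a,j)=\langle\theta_a,x_{a,j}\rangle,\qquad\theta_a=W^\top z_a,\qquad\|W\|_F\le1,$$
and we may take $\gamma=rd\log(1+T)$. We call $\theta_a$ the *task* of arm $a$.

### 4.1 Analysis of KMTL-Audit

The two results of this subsection are unconditional.

**Theorem 1.** *For every context kernel and every family $\mathcal K$, KMTL-Audit satisfies*
$$\mathbb E R(T)\le C\sqrt{T(\gamma+rmN+S)}\,\log^4T.$$

No separation, incoherence or conditioning is assumed. On $\mathcal L(N,m,d,d,r)$ with $d\ge mN$, the bound is the known-similarity rate $\tilde O(\sqrt{rdT})$. Below this threshold there is a statistical price.

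**Theorem 2.** *Let $2\le m\le N$, $d\ge3600$ and $T\ge md^4$. For every learner, some instance in $\mathcal L(N,m,d,d,1)$ has*
$$\mathbb E R(T)\ge C^{-1}\sqrt{dT}\,\min\{m^{1/2},(mN/d)^{1/4}\}.$$

### 4.2 Lower Bounds for Efficient Learners

A learner is *efficient* if it is a randomized algorithm that runs in time polynomial in $N,S,d,T$. Two distributions are *indistinguishable* if, for every randomized polynomial-time test, their acceptance probabilities differ by $o(1)$.

**Assumption 1 (sparse LPN).** *There are constants $\alpha,\delta\in(0,1)$ with the following property. Draw $s\in\{\pm1\}^n$ uniformly, and draw $\lceil n^{1+\alpha}\rceil$ independent uniform three-element subsets of $[n]$. Label each subset by the product of its entries of $s$, flipped independently with probability $n^{-\delta}$. The labelled subsets are indistinguishable from subsets with independent uniform labels.*

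This is an established cryptographic assumption [1, 2, 8], conjectured to hold whenever $2\alpha+\delta<1$. Any one pair $(\alpha,\delta)$ suffices for us. The subsets are uniformly random, so the easy expander instances of [6] do not affect it.

**Theorem 3.** *Suppose Assumption 1 holds. Fix an integer $p\ge3$ and rationals $\kappa_1,\kappa_2>0$ with $\kappa_1+\kappa_2<\min(\alpha,\delta/2)$. Set*
$$m=\lfloor N^{\kappa_1}\rfloor,\qquad S=N\lfloor N^{\kappa_2}\rfloor,\qquad d=8S\lceil\log N\rceil,\qquad T=d^p.$$
*For every efficient learner and all large $N$, some instance in $\mathcal L(N,m,S,d,3)$, with uniform $\nu$ and at most five distinct tasks, has*
$$\mathbb E R(T)\ge\sqrt{mST}/64.$$

The proof reads a parity equation as saying that an arm gives equal weight to two features. Their difference is then a context with mean reward zero. Negating the equation gives a context with nonzero mean, whose sign depends on the secret.

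The difficulty is to simulate rewards without knowing the secret. We negate one equation per arm and absorb the unknown sign into that arm's task. Hidden copies of the features let us reuse this equation for many users. The few arms that receive a noisy equation together form the fifth task.

To treat $m=N$, we use the candidate pseudorandom generator of Barak et al. [4], at arity 18. It has been studied much less than sparse LPN.

**Assumption 2.** *Let $G$ be the alternating group on five points, and fix any rational $\zeta\in(0,1)$. Draw $s\in G^n$ uniformly, and draw $\lceil n^{9-\zeta}\rceil$ independent uniform tuples in $[n]^{18}$. Label $(i_1,\dots,i_{18})$ by $s_{i_1}\cdots s_{i_{18}}$. The labelled tuples are indistinguishable from tuples with independent uniform labels.*

**Theorem 4.** *Suppose Assumption 2 holds. Fix an integer $p\ge3$ and a rational $\kappa\in(0,1/4)$. Set $N=n^4$, $S=N\lfloor N^\kappa\rfloor$, $d=N^2$ and $T=d^p$. For every efficient learner and all large $n$, some instance in $\mathcal L(N,N,S,d,10)$, with every arm on every menu and at most 25 distinct tasks, has*
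$$\mathbb E R(T)\ge\sqrt{NST}/64=\Omega\big(N^{\kappa/2}\sqrt{dT}\big).$$

Theorem 1 gives $\tilde O(\sqrt{dT})$ on the same class.

### 4.3 Interpretation of the Bounds

**Corollary 1.** *In Theorem 3, let $\kappa_2\ge\kappa_1$. The minimax regret on $\mathcal L(N,m,S,d,3)$ is $\tilde\Theta(\sqrt{dT})$, whether or not $K_Z$ is known. Among efficient learners that do not know $K_Z$, it is $\tilde\Theta(\sqrt{mdT})$.*

*Proof.* Here $mN\le S\le d=\tilde O(S)$, so Theorem 1 gives $\tilde O(\sqrt{dT})$. For the matching lower bound, make all tasks equal and let user $j$ choose between contexts $e_j$ and $-e_j$. This gives $S$ separate two-armed bandits, with regret $\Omega(\sqrt{ST})$. Finally, running UCB separately for each user is efficient and has regret $\tilde O(\sqrt{mST})$, which matches Theorem 3. ∎

The conjectured range of Assumption 1 allows every $\kappa_1<1/8$. The exponent $p$ is arbitrary, so no polynomial burn-in period removes the factor $\sqrt m$.

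The lower bound covers every efficient use of contexts and rewards. It therefore applies to the mean-embedding estimator of [9] and to any efficient version of the extensions suggested there.

### 4.4 Comparison with SquareCB

SquareCB [11], with exponential weights over a net of rank-$r$ matrices, has regret $\tilde O(\sqrt{mr(N+d)T})$. To our knowledge, this and the unstructured bound $\tilde O(\sqrt{mST})$ were the best guarantees for $\mathcal L$. In the setting of Corollary 1 both equal $\tilde O(\sqrt{mdT})$. Theorem 1 removes the factor $\sqrt m$, and Theorem 3 shows that doing so requires superpolynomial time.

## 5 Conclusions and future work

With finitely many users and enough features, not knowing the task similarity costs only logarithmic factors in regret. Under sparse LPN, it can still cost an efficient learner the entire multi-task gain. Efficient methods that match known similarity must therefore assume more than low rank or a small number of clusters.

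Three questions remain. Theorems 1 and 2 do not determine the statistical rate when $d\ll mN$. Our computational bounds do not cover ranks one and two. For full menus, the gap we prove approaches $N^{1/8}$, and we do not know the largest possible exponent.

## Appendix A. Audited Confidence Bound

*Proof of Lemma 1.* Put $\Lambda=\log|\mathcal N|+3L\le5rNL$. Since $D\le T$, we have $m,S\le T$.

**Some candidate passes.** Choose $Z^\circ\in\mathcal N$ within $1/T$ of the true factor, and drop the subscript $Z^\circ$. The function $e=f-\langle w,\psi\rangle$ satisfies $|e|\le1/T$.

Condition on the pairs played while fitting. They were chosen without looking at rewards, so the noises $\xi_t=y_t-f(a_t,j_t)$ are independent and centered. Each lies in an interval of length two. At a fixed pair, let $c_t=\psi^\top V^{-1}\psi_t$. Then $\sum_tc_t^2\le s^2$, $\|V^{-1}\psi\|\le s$, and
$$\hat f-f=\sum_tc_t\xi_t+\sum_tc_te(a_t,j_t)-\langle w,V^{-1}\psi\rangle-e.$$
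By Hoeffding's inequality, the first term has absolute value at most $\sqrt{10L}\,s$, except with probability $2T^{-5}$. The next two have absolute value at most $s$ each. Hence, except with probability $2T^{-3}$, every certain pair has error at most $\beta s+1/T\le2\varepsilon$.

By Hoeffding's inequality again, all completed block averages are within $\varepsilon$ of their means, except with probability $2T^{-4}$. On these two events $Z^\circ$ passes. Moreover, no passing $Z$ has error above $4\varepsilon$ on a tested $Z$-certain pair.

**Passing candidates rarely err.** Call $j$ *heavy* if $\tau\nu_j\ge4b$. The other users have total mass at most $4bS/\tau$.

By the Chernoff bound, a heavy user makes at least $\tau\nu_j/2$ visits during the test, except with probability $e^{-b/2}\le T^{-5}$. So, except with probability $T^{-4}$, every heavy user $j$ completes at least $\tau\nu_j/(4b)$ blocks.

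Let $J_Z$ be the set of heavy users that have a $Z$-certain pair with error above $4\varepsilon$. This set is fixed before the test. Each block of such a user selects an erroneous pair with probability at least $1/m$. Given arrivals as above, the probability that no completed block does so is at most
$$\exp\big(-\tau\nu(J_Z)/(4bm)\big).$$
A union bound over $\mathcal N$ shows that, with a further failure probability of $T^{-3}$, every passing $Z$ has $\nu(J_Z)\le4bm\Lambda/\tau$.

**All candidates rarely abstain.** Fix $Z$. Let $s_t\le1$ be the width of the pair played in fitting round $t$, computed from the earlier rounds. Set $s_t=0$ if the round is ignored. The determinant identity for ridge regression gives
$$\sum_ts_t^2\le2\sum_t\log(1+s_t^2)=2\log\det(I+\tilde K)\le2\gamma.$$
So the indicators $I_t=\mathbf 1\{\beta s_t>\varepsilon\}$ sum to at most $2\gamma\beta^2/\varepsilon^2$.

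Let $p_t$ be the mean of $I_t$ given the past. Since $1-p_t(1-1/e)\le e^{-p_t/2}$, the process $\exp\sum_t(p_t/2-I_t)$ is a supermartingale. Except with probability $e^{-\Lambda}$, therefore,
$$\sum_tp_t\le4\gamma\beta^2/\varepsilon^2+2\Lambda.$$
Let $\bar p$ be the probability that a fresh fitting round selects a pair that is not $Z$-certain at the end of the fit. Widths decrease with more data, so $\bar p\le p_t$ for every $t$. The users for whom more than half of $B_j$ is uncertain have mass at most $2\bar p$. Taking a union bound over $\mathcal N$ costs $T^{-3}$.

The failure probabilities sum to at most $7T^{-3}$. Outside these events, the unserved mass is at most
$$\frac{4bS+4bm\Lambda+8\gamma\beta^2/\varepsilon^2+4\Lambda}{\tau}\le\frac{CL^2D}{\tau\varepsilon^2}.\qquad∎$$

## Appendix B. Regret Analysis

*Proof of Theorem 1.* A completed phase has $\tau_h\le T$, and so $\varepsilon_h\ge1/T$. Thus there are $O(L)$ phases, and Lemma 1 applies, conditionally on the past, to every call in a completed phase. Failures of the lemma contribute $O(1)$ to the expected regret.

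Suppose user $j$ is served by every call in phases $0,\dots,h$. Since $m2^{-H}<1$, each of these phases estimates all of the user's active arms to within four times its accuracy. By induction the best arm is never deleted, and every arm in $A_j^{h+1}$ has gap at most $16\varepsilon_h=32\varepsilon_{h+1}$. The gap bound $32\varepsilon_0$ holds trivially for $A_j^0$.

The active sets are nested. If $j$ is first left unserved in phase $g$, all its later plays therefore have gap at most $32\varepsilon_g$. Given successful earlier phases, the expected regret of a round in phase $h$ is at most
$$32\varepsilon_h+\sum_{g<h}32\varepsilon_g\,H\,\frac{CL^2D}{\tau_g\varepsilon_g^2}\le32\varepsilon_h+32ChHL^2\sqrt{D/T}.$$
Phase $h$ lasts at most $2H\tau_h\le4H\sqrt{DT}/\varepsilon_h$ rounds. Since $h,H=O(L)$, the first term contributes $O(L^2\sqrt{DT})$ in total and the second contributes $O(L^4\sqrt{DT})$. ∎

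## Appendix C. Blind Instances

All three lower bounds use a random instance whose contexts say almost nothing about its rewards. Fix $P\ge S$ and $T\ge mS$. Let $\Delta$ be the power of two with
$$\tfrac18\sqrt{mS/T}<\Delta\le\tfrac14\sqrt{mS/T}.$$
A *blind instance* is drawn as follows.

- The distribution $\nu$ is uniform. User $j$ has menu $\{(j-1)m+1,\dots,jm\}$ modulo $N$, so each arm lies on at most $\lceil mS/N\rceil$ menus.
- Each user has an independent uniform *winner* $a_j^*\in A_j$. Rewards are $\pm1$, with mean $\Delta$ on the winning pairs $(a_j^*,j)$ and mean zero elsewhere.
- Each context is $(e_\ell-e_{P+\ell'})/2\in\mathbb R^{2P}$, where the *left* and *right* coordinates $\ell,\ell'\in[P]$ are independent and uniform.

In the *distinct* version, the left coordinates of the $S$ winning pairs are instead drawn without replacement, and so are their right coordinates.

A blind instance need not satisfy (1) with small $r$. Let $X$ be the fraction of rounds in which the learner plays a winner, so that $R(T)=\Delta T(1-X)$.

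**Lemma 2.** *Every learner has $\mathbb EX\le1/m+0.18$ on a blind instance. In the distinct version, $\mathbb EX\le1/m+0.18+2S/P$.*

*Proof.* Fix $j$ and $t$. Let $F$ be the event that the learner, given its coins and history, would play $a_j^*$ if user $j$ arrived in round $t$. Then $\mathbb EX$ is the average of $\mathbb P(F)$ over $j$ and $t$.

Define $\mathbb P'$ by redrawing the two coordinates of $(a_j^*,j)$ independently and uniformly. In the first version $\mathbb P'=\mathbb P$. In the distinct version, the two laws are within $2S/P$ in total variation.

Define $\mathbb Q$ from $\mathbb P'$ by setting the mean reward of this pair to zero. Under $\mathbb Q$, the winner $a_j^*$ is independent of everything the learner sees. So $\mathbb Q(F)=1/m$, and the pair is played $T/(mS)$ times in expectation. By the chain rule,
$$\mathrm{KL}(\mathbb Q\,\|\,\mathbb P')=\frac T{mS}\cdot\frac12\log\frac1{1-\Delta^2}\le\frac{T\Delta^2}{mS}\le\frac1{16}.$$
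Pinsker's inequality gives $\mathbb P'(F)\le1/m+1/\sqrt{32}$. ∎

**Lemma 3.** *Consider a bipartite multigraph with $P$ vertices on each side and $E\le\lambda P$ independent uniform edges, where $\lambda<1$.*

1. *It contains a cycle, possibly a double edge, with probability at most $\lambda^2/(1-\lambda^2)$.*
2. *It contains a path of $h$ edges with probability at most $2P\lambda^h$.*
3. *If it is a forest, any targets in $\{0,1\}$ on the edges are the left-minus-right differences of some vertex values. These values are bounded in absolute value by the length of the longest path.*

*Proof.* A cycle of length $2h$ needs $2h$ independent coincidences of endpoints, so the expected number of such cycles is at most $(E/P)^{2h}$. Sum over $h\ge1$. Likewise, the expected number of paths of $h$ edges is at most $2E^hP^{1-h}$. For the last claim, give one vertex of each tree the value zero and propagate along the edges. ∎

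### C.1 Proof of Theorem 2

Take a blind instance with
$$P=\lfloor d/2\rfloor,\qquad S=\big\lfloor\min\{d,\sqrt{Nd/m}\}/60\big\rfloor\ge1.$$
Call an arm *special* if it wins for some user. Given the winners, the contexts of the special arms form a multigraph with independent uniform edges. Their number is at most
$$S\lceil mS/N\rceil\le S+mS^2/N\le d/30\le P/10.$$
By Lemma 3, this graph is a forest with probability at least $98/99$.

In that case, choose vertex values $v\in[-d,d]^{2P}$ with difference one on winning pairs and zero on the other edges. Set $W=2\Delta v^\top$, and let $z_a$ be one for special arms and zero otherwise. This reproduces every mean reward. Also $\|W\|_F^2\le4\Delta^2d^3\le1$, because $T\ge md^4$. So the instance lies in $\mathcal L(N,m,d,d,1)$.

By Lemma 2,
$$\mathbb E\big[R(T)\mathbf 1\{\text{forest}\}\big]\ge\Delta T\big(1-\tfrac12-0.18-\tfrac1{99}\big)\ge\sqrt{mST}/30.$$
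Some instance in the class therefore has at least this regret. Finally, $mS\ge\min\{md,\sqrt{mNd}\}/120$. ∎

## Appendix D. The Reduction

### D.1 From Equations to Bandits

Let a fixed finite group $G$ act transitively, on the right, on a set $\Omega$ with $|\Omega|\ge2$. Let $S=\mu N$, where both $m$ and $\mu$ are at least a fixed positive power of $N$. With the menus of Appendix C, each arm lies on exactly $k=m\mu$ menus.

The input consists of $k+1$ *equations* $(i,i',\sigma)$ for each arm. All the indices $i,i'$ are independent and uniform in $[n_1]$, where $n_1\ge N$, and each label $\sigma$ lies in $G$. There are two cases.

- In the *null* case, the labels are uniform and independent of each other and of the indices.
- In the *planted* case, there are hidden elements $U_i,g_a,V_{i'}\in G$. An equation of arm $a$ is *correct* if $\sigma=U_ig_aV_{i'}$.

Set $q=2\mu\lceil\log N\rceil$ and $P=|\Omega|n_1q$, and proceed as follows.

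1. Draw independent uniform winners $a_j^*\in A_j$. *Reserve* the first equation of each arm.
2. For each equation, draw $\omega\in\Omega$ uniformly. If the equation is reserved, choose any $\omega'\ne\omega\sigma$. Otherwise put $\omega'=\omega\sigma$. The equation has *left symbol* $(i,\omega)$ and *right symbol* $(i',\omega')$.
3. Give every possible left or right symbol $q$ copies. Each nonwinning pair $(a,j)$ takes a fresh unreserved equation of $a$, and an independent uniform copy of each of its two symbols.
4. Each winning pair $(a,j)$ takes the reserved equation of $a$. For each of its two symbols, it takes the first copy not used by an earlier winning pair. Abort if there is none.
5. Identify the left copies with $[P]$ by a uniform bijection, and do the same independently for the right copies. A pair with copies $\ell,\ell'$ gets the context $(e_\ell-e_{P+\ell'})/2$.
6. Run the learner with uniform users and $\pm1$ rewards, of mean $\Delta$ on winning pairs and zero elsewhere. Accept if $X\ge1/2$.

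An abort counts as a rejection. The test never uses the hidden elements. It runs in polynomial time if the learner is efficient, since we can enforce the learner's time bound on every input.

**Lemma 4.** *In both cases the test aborts with probability $o(1)$. In the null case it accepts with probability at most $0.36+o(1)$.*

*Proof.* The number of users for whom a given arm wins is binomial with mean $\mu$. All these numbers are at most $2\mu$, except with probability $Ne^{-\mu/3}$.

Let $h=\lceil\log N\rceil$. The probability that some left or right index occurs in $h$ reserved equations is at most
$$2n_1\binom Nh n_1^{-h}\le2N/h!=o(1).$$
Outside these two events, no symbol needs more than $q$ copies.

Now consider the null case. Condition on the winners and the reserved symbols, and suppose there is no abort. By transitivity, the two symbols of an unreserved equation are independent and uniform. The nonwinning pairs therefore have independent uniform coordinates, whatever the two bijections are. The winning pairs hold fixed distinct copies, which the bijections send to uniform samples without replacement.

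The simulated instance is thus within $o(1)$, in total variation, of a distinct blind instance. Since $m\to\infty$ and $S/P\to0$, Lemma 2 gives $\mathbb EX\le0.18+o(1)$. Apply Markov's inequality. ∎

For $\rho\in\Omega$, define $u_\rho,v_\rho\in\{0,1\}^P$ as follows. On every copy of the left symbol $(i,\omega)$, the vector $u_\rho$ equals $\mathbf 1\{\omega U_i=\rho\}$. On every copy of the right symbol $(i',\omega')$, the vector $v_\rho$ equals $\mathbf 1\{\omega'=\rho V_{i'}\}$.

**Lemma 5.** *In the planted case, suppose all equations of arm $a$ are correct. Then for some $\rho,\rho'\in\Omega$, the task $\theta_a=2\Delta(u_\rho,v_{\rho'})$ reproduces all simulated mean rewards of $a$.*

*Proof.* Let $(i_0,\omega_0)$ be the left symbol of the reserved equation. Put $\rho=\omega_0U_{i_0}$ and $\rho'=\rho g_a$. A context $x$ built from symbols $(i,\omega)$ and $(i',\omega')$ satisfies
$$\langle\theta_a,x\rangle=\Delta\big(\mathbf 1\{\omega U_i=\rho\}-\mathbf 1\{\omega'=\rho g_aV_{i'}\}\big).$$
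For an unreserved equation, $\omega'=\omega U_ig_aV_{i'}$. The indicators agree, so the value is zero. For the reserved equation the first indicator is one. The second is zero, because $\omega'\ne\omega_0\sigma=\rho g_aV_{i'}$. The value is then $\Delta$. ∎

**Lemma 6.** *Suppose that, in the planted case, the simulated instance lies in a class $\mathcal C$ with probability $1-o(1)$. Suppose also that the learner has $\mathbb ER(T)\le\sqrt{mST}/64$ throughout $\mathcal C$. Then the acceptance probabilities in the two cases differ by at least $0.39-o(1)$.*

*Proof.* We have $\sqrt{mST}/64\le\Delta T/8$. So every simulated instance in $\mathcal C$ has $\mathbb E(1-X)\le1/8$, and is accepted with probability at least $3/4$. Compare with Lemma 4. ∎

### D.2 Proof of Theorem 3

**The input.** Take $G=\Omega=\{\pm1\}$, $n_1=N$ and $\mu=\lfloor N^{\kappa_2}\rfloor$, so that $2P=d$. Given a sparse LPN sample on $n=3N$ variables, split the variables into three equal parts. Denote the secret on these parts by $(U_i)$, $(g_a)$ and $(V_{i'})$.

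Keep the equations with one variable in each part, and assign each to the arm given by its variable in the second part. An equation goes to a given arm with probability $N^2/\binom{3N}3\ge2/(9N)$. Each arm thus receives at least $\frac23N^\alpha$ equations in expectation. Since $k=o(N^\alpha)$, the Chernoff bound shows that every arm receives at least $k+1$, with probability $1-o(1)$. Reject if this fails, and otherwise keep the first $k+1$ for each arm.

The indices $i,i'$ of the kept equations are independent, uniform and independent of the noise. We therefore have an input for Section D.1. It remains to show that the planted instance lies in the required class.

**Arms without errors.** Every context has coordinate sum zero, so subtracting $\Delta$ from every coordinate of a task changes no reward. Let $u=2u_{+1}-\mathbf 1$ and $v=2v_{+1}-\mathbf 1$. Since $u_{+1}+u_{-1}=v_{+1}+v_{-1}=\mathbf 1$, Lemma 5 gives each arm without errors one of the four tasks
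$$\Delta(\rho u,\rho'v),\qquad\rho,\rho'\in\{\pm1\}.$$

**Arms with errors.** Form a bipartite multigraph on the left and right indices. It has an edge $(i,i')$ for *every* equation of every arm that has an incorrect equation. Put $c=\delta/2-\kappa_1-\kappa_2>0$. The expected number of edges is at most
$$N(k+1)^2(3N)^{-\delta}\le4N^{1-2c}.$$
With probability $1-o(1)$, there are at most $N^{1-c}$ edges. Given the noise, they are independent and uniform. By Lemma 3, with probability $1-o(1)$ the graph is a forest with no path of $\lceil2/c\rceil$ edges.

Choose vertex values with difference one on the reserved equations and zero on the others. Give each coordinate the value of its index, and call the resulting vector $\chi\in\mathbb R^d$. Then $\|\chi\|_\infty\le\lceil2/c\rceil$. The single task $2\Delta\chi$ reproduces the simulated means of all arms with errors.

**Rank and norm.** Let $W$ have the three rows
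$$\sqrt2\Delta(u,0),\qquad\sqrt2\Delta(0,v),\qquad2\Delta\chi.$$
Set $z_a=(\rho,\rho',0)/\sqrt2$ for arms without errors, and $z_a=(0,0,1)$ for the others. Then $\theta_a=W^\top z_a$, and
$$\|W\|_F^2=O(\Delta^2d)=O(mS/d^2)=o(1).$$

With probability $1-o(1)$, the planted instance therefore lies in $\mathcal L(N,m,S,d,3)$ and has at most five tasks. If an efficient learner violated the theorem for infinitely many $N$, Lemma 6 would contradict Assumption 1. ∎

### D.3 Proof of Theorem 4

Let $G$ act on $\Omega=[5]$. Take $m=N=n^4$, $n_1=n^7$, $\mu=\lfloor N^\kappa\rfloor$ and $\zeta=(1-4\kappa)/2$.

Split each tuple in Assumption 2 into consecutive pieces $i,a,i'$ of lengths $7,4,7$. Let $U_i$, $g_a$ and $V_{i'}$ be the products of the secret over these pieces. The three pieces are independent and uniform, and every planted equation is correct.

Each arm receives at least $n^{5-\zeta}$ equations in expectation, whereas $k\le n^{5-2\zeta}$. With probability $1-o(1)$, we can thus keep $k+1$ equations for every arm. Also
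$$2P=20N^{7/4}\mu\lceil\log N\rceil\le N^2$$
for large $N$, so we can pad the contexts with zeros to dimension $d$.

By Lemma 5 there are at most 25 tasks. Let $W$ have the ten rows $2\sqrt2\Delta(u_\rho,0)$ and $2\sqrt2\Delta(0,v_\rho)$, for $\rho\in\Omega$, and put $z_a=(e_\rho,e_{\rho'})/\sqrt2$. Then $\theta_a=W^\top z_a$ and $\|W\|_F^2=O(mS/d^2)=o(1)$.

Unless the test aborts, the planted instance therefore lies in $\mathcal L(N,N,S,d,10)$. Lemma 6 and Assumption 2 complete the proof. ∎

## References

1. M. Alekhnovich. More on average case vs approximation complexity. FOCS, 2003.
2. B. Applebaum, B. Barak, A. Wigderson. Public-key cryptography from different assumptions. STOC, 2010.
3. P. Auer. Using confidence bounds for exploitation-exploration trade-offs. JMLR, 2002.
4. B. Barak, Z. Brakerski, I. Komargodski, P. Kothari. Limits on low-degree pseudorandom generators (or: sum-of-squares meets program obfuscation). EUROCRYPT, 2018.
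5. B. Barak, A. Moitra. Noisy tensor completion via the sum-of-squares hierarchy. COLT, 2016.
6. J. Błasiok, P. Lou, A. Rosen, M. Sudan. Expanders meet Reed–Muller: easy instances of noisy k-XOR. arXiv:2604.04188, 2026.
7. A. Daniely, N. Linial, S. Shalev-Shwartz. More data speeds up training time in learning halfspaces over sparse vectors. NIPS, 2013.
8. Q. Dao, A. Jain. Lossy cryptography from code-based assumptions. CRYPTO, 2024.
9. A. A. Deshmukh, U. Dogan, C. Scott. Multi-task learning for contextual bandits. arXiv:1705.08618, 2017.
10. T. Duong, Z. Wang, C. Zhang. Efficient algorithms for lifelong representation learning in linear bandits beyond task diversity. arXiv:2612.02637, 2026.
11. D. Foster, A. Rakhlin. Beyond UCB: optimal and efficient contextual bandits with regression oracles. ICML, 2020.
12. C. Gentile, S. Li, G. Zappella. Online clustering of bandits. ICML, 2014.
13. N. Golowich, A. Moitra, D. Rohatgi. Exploration is harder than prediction: cryptographically separating reinforcement learning from supervised learning. FOCS, 2024.
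14. A. Jain, H. Lin, A. Sahai. Indistinguishability obfuscation from well-founded assumptions. STOC, 2021.
15. Y. Jedra, W. Réveillard, S. Stojanovic, A. Proutiere. Low-rank bandits via tight two-to-infinity singular subspace recovery. ICML, 2024.
16. D. Kane, S. Liu, S. Lovett, G. Mahajan. Computational-statistical gaps in reinforcement learning. COLT, 2022.
17. A. Krause, C. S. Ong. Contextual Gaussian process bandit optimization. NIPS, 2011.
18. C.-W. Lee, Q. Liu, Y. Abbasi-Yadkori, C. Jin, T. Lattimore, C. Szepesvári. Context-lumpable stochastic bandits. NeurIPS, 2023.
19. C. Lu, Z. Zhang. Optimal online regret for context-lumpable bandits. arXiv:2610.18258, 2026.
20. A. Sayedi, M. Zadimoghaddam, A. Blum. Trading off mistakes and don't-know predictions. NIPS, 2010.
21. P. G. Sessa, P. Laforgue, N. Cesa-Bianchi, A. Krause. Multitask learning with no regret: from improved confidence bounds to active learning. NeurIPS, 2023.
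22. A. Tirinzoni, M. Pirotta, A. Lazaric. On the complexity of representation learning in contextual linear bandits. AISTATS, 2023.
23. M. Valko, N. Korda, R. Munos, I. Flaounas, N. Cristianini. Finite-time analysis of kernelised contextual bandits. UAI, 2013.
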